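\documentclass[12pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\begin{document}
\def\O{\Omega}
\def\p{\partial}
\def\LT{{L^2(\O)}}
\def\R{\mathbb{R}}
\def\Sp{\mathbb{S}}
\def\G{\Gamma}
\def\cT{\mathcal{T}}
\def\cP{\mathcal{P}}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}
\def\cI{\mathcal{I}}
\def\cJ{\mathcal{J}}
\def\cM{\mathcal{M}}
\def\dist{\operatorname{dist}}
\def\diam{\operatorname{diam}}

\title[The Squared Logarithm Is Sharp]
{The Squared Logarithm in the Pointwise Error of Linear Finite Elements
for Bounded Data Is Sharp}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the Poisson equation with a bounded right-hand side on a convex polygon or
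polyhedron, the error of linear finite elements on quasi-uniform meshes is
$O(h^2|\ln h|^2)$ at interior points. We prove that this bound cannot be improved
in two or in three dimensions. In the plane it is attained at an interior vertex
of a uniformly refined triangulation for almost every position of that vertex, and
we compute the asymptotic constant. The proof splits the error of the discrete
Green's function, on any quasi-uniform mesh, into a quadrupole and a remainder
without logarithm. On piecewise periodic meshes the strength of the quadrupole is a
singular integral of the mesh pattern. For these meshes we also find the leading
error term of the variational discretization of a control constrained point
tracking problem whose targets are not all attained. It shows that the known
two-dimensional bound $O(h^2|\ln h|)$ for the control is sharp.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:Introduction}
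Suppose that $\O\subset\R^d$ is a bounded convex polygon $(d=2)$ or polyhedron
$(d=3)$, and denote the inner product of $\LT$ by $(\cdot,\cdot)$.
For $f\in\LT$ let $y=Sf\in H^1_0(\O)$ solve
\begin{equation}\label{eq:Poisson}
 (\nabla y,\nabla v)=(f,v)\qquad\forall\,v\in H^1_0(\O),
\end{equation}
and let $y_h$ be its $P_1$ finite element approximation on a quasi-uniform mesh of
size $h$. We study the worst error that bounded data can produce at a point
$z\in\O$,
\begin{equation}\label{eq:Worst}
 \cE_h(z)=\sup_{\|f\|_{L^\infty(\O)}\le1}|y(z)-y_h(z)|
 =\|G(\cdot,z)-G_h(\cdot,z)\|_{L^1(\O)}.
\end{equation}
Here $G$ and $G_h$ are the continuous and the discrete Green's function.

\begin{remark}\label{rem:Regularity}
Since $\O$ is convex, $S$ is bounded from $\LT$ into
$H^2(\O)\subset C(\bar\O)$ (cf. \cite{Grisvard}). This fact, interior estimates
for the Laplacian (cf. \cite{GT}), and the usual interpolation and inverse
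estimates (cf. \cite{BScott}) will be used without further comment.
\end{remark}

Two classical estimates are
\begin{align}
 \cE_h(z)&\le Ch^2|\ln h|^2,\label{eq:FR}\\
 \|G(\cdot,z)-G_h(\cdot,z)\|_{L^2(D)}&\le C_Dh^2|\ln h|
 \qquad(D\subset\O,\ z\notin\bar D).\label{eq:Local}
\end{align}
The first goes back to Frehse and Rannacher \cite{FR} in 1976 (see also
\cite{Rannacher,Scott76}). The second goes back to Schatz and Wahlbin \cite{SW} (see
also \cite{KW,GH}). Both are proved in the present setting in
\cite[Lemmas~5.3 and 5.5]{BMV}. They are the source of the logarithms in the
error estimates for point tracking optimal control problems in \cite{BMV} and in the
recent paper \cite{BSung} of Brenner and Sung, which is our starting point.

The derivation in \cite[Section~5.1 and Appendix~A]{BSung} shows that the two
logarithms in \eqref{eq:FR} have different origins. One comes from the maximum norm
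estimate for the Ritz projection, and the other from the growth of the
Calder\'on--Zygmund constant. Each is needed in its own estimate; for the first see
\cite{Fried,Haverkamp} and, in three dimensions, \cite{Kopteva}. This does not
imply that their product is needed. If $\Delta y$ is bounded, only the
trace-free part of $D^2y$ can be large, so the mesh would have to produce a
logarithm for \emph{harmonic} polynomials. To our knowledge it has not been
decided whether \eqref{eq:FR} is sharp.

We show that \eqref{eq:FR} and \eqref{eq:Local} are sharp, and that they are
attained on ordinary meshes. Take any triangulation of a convex polygon,
cut each triangle into $n^2$ congruent ones by lines parallel to its sides, and put
$h=1/n$. Let $z$ be an interior vertex of the coarse triangulation. Regard the
coarse edge vectors $v_1,\dots,v_k$ that start at $z$ as complex numbers, and let
$\alpha_i,\alpha_i'$ be the two angles opposite to $v_i$. Then
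(Theorem~\ref{thm:2D})
\begin{equation}\label{eq:Main}
 \cE_h(z)=\frac{|Z|}{4\pi^2}\,h^2|\ln h|^2+O(h^2|\ln h|),\qquad
 Z=\sum_{i=1}^k\frac{\cot\alpha_i+\cot\alpha_i'}{2}\,v_i^2,
\end{equation}
and $Z\ne0$ for almost every position of $z$. The data need not depend on $h$.
If the rectangle $(-1,1)\times(-t,t)$ is cut by its two diagonals and $f$ is the
characteristic function of the left and right triangles, then
\begin{equation}\label{eq:Rectangle}
 y(0)-y_h(0)=\frac{t^2-1}{2\pi^2}\,h^2|\ln h|^2+O(h^2|\ln h|).
\end{equation}
In three dimensions the squared logarithm can occur along a whole edge of the
coarse mesh (Theorem~\ref{thm:3D}).

These statements follow from two general results. The first
(Theorem~\ref{thm:Quadrupole}) says that, on every quasi-uniform mesh, $G-G_h$
is a quadrupole field of slowly varying strength plus a remainder without
logarithm. It determines $\cE_h(z)$ at interior points up to $O(h^2|\ln h|)$.
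The second (Theorem~\ref{thm:Periodic}) computes that strength on piecewise periodic
meshes.

We then apply the expansion to the variational discretization of the point tracking
problem (Theorem~\ref{thm:Tracking}). On piecewise periodic meshes, if not all
targets are attained, we identify the limit of the error divided by $h^2|\ln h|$.
In particular the two-dimensional estimate in \cite[Section~5.5.2]{BSung} is sharp.
For $d=3$ the proof also gives the bound $O(h^2|\ln h|)$, on all quasi-uniform
meshes, for the tracked values of the state and for the control in $L^1(\O)$.
The bound for these quantities that follows from \cite{BMV,BSung} is $O(h|\ln h|)$.

Several of our tools are known. The regularized Green's function and the dyadic
argument in Appendix~\ref{append:Green} are in the tradition of
\cite{Scott73,NS,FR,SW}. Periodic correctors were used in \cite{BSUG} to locate
superconvergence points. Error expansions for smooth solutions on piecewise uniform
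meshes, in which the coarse vertices are exceptional points, appear in \cite{BLR}.

Sections~\ref{sec:Continuous} and \ref{sec:Discrete} describe the continuous and the
discrete problems. Section~\ref{sec:SetUp} introduces the matrix that carries the
logarithm, and Section~\ref{sec:Errors} contains the main results.
Section~\ref{sec:Conclusion} discusses their scope. Two auxiliary lemmas are proved
in the appendices.

We fix a compact set $K\subset\O$ and write $s_0=\frac14\min(1,\dist(K,\p\O))$ and
$\ell=|\ln h|$. The mesh size is always assumed to be sufficiently small.
Constants $C,c>0$ and $O(\cdot)$ terms may depend on $\O$, $K$ and the family of
meshes, but not on $h$ or on $z\in K$. We write $O_*(\cdot)$ when the constant may also
depend on the fixed point, set or function under consideration.

\section{Continuous Problems}\label{sec:Continuous}
\subsection{The Green's Function}
Let $\Sp$ be the unit sphere in $\R^d$. The fundamental solution of $-\Delta$ is
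$\G(x)=-(2\pi)^{-1}\ln|x|$ for $d=2$ and $\G(x)=(4\pi|x|)^{-1}$ for $d=3$, and
\begin{equation}\label{eq:Hessian}
 D^2\G(s\theta)=\frac{d\,\theta\theta^T-I}{|\Sp|\,s^d}
 \qquad(s>0,\ \theta\in\Sp).
\end{equation}
We have $G(x,z)=\G(x-z)+\gamma(x,z)$, where $\gamma(\cdot,z)$ is harmonic with
boundary values $-\G(\cdot-z)$. By Remark~\ref{rem:Regularity}, $\gamma(\cdot,z)$ and
each of its derivatives with respect to $z$ are bounded in $H^2(\O)$, uniformly for
$\dist(z,K)\le s_0$. In particular
\begin{equation}\label{eq:Kernel}
 D_z^2G(x,z)=D^2\G(x-z)+O(1)\qquad(x\in\O\setminus\{z\},\ z\in K).
\end{equation}

All matrices below are symmetric. We write $M:H=\operatorname{tr}(MH)$ and
$q_H(x)=\frac12x\cdot Hx$, and $M^\circ$ denotes the trace-free part of $M$. The seminorm
\begin{equation}\label{eq:N}
 N(M)=\int_\Sp|M:D^2\G(\theta)|\,d\theta
 =\frac{d}{|\Sp|}\int_\Sp|\theta\cdot M^\circ\theta|\,d\theta
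\end{equation}
vanishes if and only if $M^\circ=0$.

\subsection{The Point Tracking Problem}\label{subsec:OCP}
Given $\beta>0$, $a<b$, distinct points $x_1,\dots,x_J\in K$ and targets
$d_1,\dots,d_J\in\R$, let $\bar u$ be the minimizer of
\begin{equation}\label{eq:OCP}
 \frac12\sum_{j=1}^J[(Su)(x_j)-d_j]^2+\frac\beta2\|u\|_\LT^2
 \qquad\text{subject to}\quad a\le u\le b.
\end{equation}
Put $\bar y=S\bar u$, $\rho_j=\bar y(x_j)-d_j$, $\cJ=\{j:\rho_j\neq0\}$ and
$G_j=G(\cdot,x_j)$. The optimality condition reads (cf. \cite{BDE,BMV,BSung})
\begin{equation}\label{eq:Optimality}
 \bar u=\Phi(\bar p),\qquad \bar p=\sum_{j\in\cJ}\rho_jG_j,\qquad
 \Phi(t)=\max(a,\min(b,-t/\beta)).
\end{equation}
Thus $\bar u$ is constant near $x_j$ for $j\in\cJ$, and it is locally Lipschitz in
$\O$. Hence $D^2\bar y$ is locally H\"older continuous.

\section{Discrete Problems}\label{sec:Discrete}
Let $\cT_h$ be a family of conforming simplicial triangulations of $\O$ that is
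quasi-uniform: for some $\kappa\ge1$, each element has diameter at most $\kappa h$ and
contains a ball of radius $h/\kappa$. Let $V_h\subset H^1_0(\O)$ be the $P_1$ space,
$\phi_x$ the basis function of the node $x$, $I_h$ the nodal interpolation operator and
$R_h$ the Ritz projection. The function $G_h(\cdot,z)\in V_h$ satisfies
$(\nabla G_h(\cdot,z),\nabla v_h)=v_h(z)$ for all $v_h\in V_h$. Therefore
\begin{equation}\label{eq:Duality}
 (Sf-R_hSf)(z)=(G(\cdot,z)-G_h(\cdot,z),f)\qquad\forall\,f\in\LT,
\end{equation}
which gives the second equality in \eqref{eq:Worst}.

\subsection{Piecewise Periodic Meshes}\label{subsec:Periodic}
Let $\cT_0$ be a fixed (coarse) triangulation of $\O$. For each $P\in\cT_0$ let
$\cP_P$ be a triangulation of $\R^d$ that is invariant under a lattice of full rank.
We call the quasi-uniform family $\cT_h$ \emph{piecewise periodic} if, for each $P$
and $h$, there is a vector $\tau_{P,h}$ such that every element of $\cT_h$ that meets
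$\{x\in P:\dist(x,\p P)\ge\kappa h\}$ belongs to $\tau_{P,h}+h\cP_P$. Nothing further is
required near the coarse faces.

Let $I_P$ denote $P_1$ interpolation on $\cP_P$. The function $q_H-I_Pq_H$ is
periodic. Among its sums with periodic $P_1$ functions, let $\chi^P_H$ be the one of
mean zero that minimizes the mean of $|\nabla\chi^P_H|^2$. It depends linearly on $H$.
By periodizing the test function we see that
\begin{equation}\label{eq:Corrector}
 \int_{\R^d}\nabla\chi^P_H\cdot\nabla v\,dx=0
 \quad\text{for all compactly supported $P_1$ functions $v$ on $\cP_P$.}
\end{equation}
With $\langle\cdot\rangle$ denoting the mean over a period cell, we define
\begin{equation}\label{eq:B}
 \cB_P(H,H')=\langle\nabla\chi^P_H\cdot\nabla\chi^P_{H'}\rangle
 =\langle\nabla\chi^P_H\cdot\nabla(q_{H'}-I_Pq_{H'})\rangle,
\end{equation}
and we write $\cB_x=\cB_P$ for $x$ in the interior of $P$. For $0<t<\dist(z,\p\O)$
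let the matrix $\cM(z,t)$ be given by
\begin{equation}\label{eq:cM}
 \cM(z,t):H=\int_\Sp\cB_{z+t\theta}(H,D^2\G(\theta))\,d\theta\qquad\forall\,H.
\end{equation}
For fixed $z$ and small $t$ it does not depend on $t$. We denote this value by $M(z)$.

\begin{remark}\label{rem:Vanishing}
The function $M$ takes finitely many values in $\O$. Since $D^2\G$ has mean zero on
every hemisphere, $M(z)=0$ unless $z$ is a coarse vertex $(d=2)$ or lies on a
coarse edge $(d=3)$.
\end{remark}

\subsection{Uniform Refinements}\label{subsec:Uniform}
Number the vertices of $\cT_0$, and let $p_0,\dots,p_d$ be the vertices of $P$ in
increasing order. In the coordinates $\xi$ given by $x=\sum_i\xi_i(p_i-p_{i-1})$, let
$\cP_P$ be cut out by the hyperplanes $\xi_i\in\mathbb Z$ and $\xi_i-\xi_j\in\mathbb Z$
$(i\ne j)$. For $h=1/n$, the simplices of $p_0+h\cP_P$ that lie in $P$, taken over all
$P$, form a conforming triangulation (cf. \cite{Freudenthal,Bey}). We call it the
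\emph{uniform refinement} of $\cT_0$. For $d=2$ it is the mesh in \eqref{eq:Main}.

Uniform refinements are piecewise periodic. The vertices of $\cP_P$ form its period
lattice, so periodic $P_1$ functions are constant and
\begin{equation}\label{eq:NoCorrector}
 \nabla\chi^P_H=\nabla(q_H-I_Pq_H).
\end{equation}

\subsection{The Variational Discretization}
Replacing $S$ by $R_hS$ in \eqref{eq:OCP}, as in \cite{Hinze}, gives the discrete
control $\bar u_h$ and the discrete state $\bar y_h=R_hS\bar u_h$. With
$G_{j,h}=G_h(\cdot,x_j)$ they satisfy
\begin{equation}\label{eq:DOptimality}
 \bar u_h=\Phi(\bar p_h),\qquad
 \bar p_h=\sum_{j=1}^J[\bar y_h(x_j)-d_j]G_{j,h}.
\end{equation}

\section{Set-Up for the Asymptotic Analysis}\label{sec:SetUp}
In this section the meshes are only assumed to be quasi-uniform. For $z\in K$ we
abbreviate
\begin{gather*}
 G_h=G_h(\cdot,z),\qquad E=G(\cdot,z)-G_h,\\
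 B_s=\{x\in\O:|x-z|<s\},\qquad\O_s=\O\setminus B_s,\qquad r_j=2^j\kappa h.
\end{gather*}
Let $T_z$ be an element that contains $z$. Let $\delta\in P_1(T_z)$, extended by zero,
satisfy $(\delta,v)=v(z)$ for all affine $v$. Then $\int\delta\,dx=1$ and
$|\delta|\le Ch^{-d}$. The function $g=S\delta$ has the Ritz projection $G_h$. From
Remark~\ref{rem:Regularity} and $g(x)=\int G(x,z')\delta(z')\,dz'$ we obtain
\begin{gather}
 |g|_{H^2(\O)}\le Ch^{-d/2},\qquad |g|_{H^2(\O_s)}\le Cs^{-d/2}\quad(s\ge h),
 \label{eq:gH2}\\
 |D^2g(x)-D^2\G(x-z)|\le C\big(h|x-z|^{-d-1}+1\big)\quad(r_1\le|x-z|\le2s_0).
 \label{eq:gPointwise}
\end{gather}

Put $e=g-G_h$ and $e_h=I_hg-G_h$. For $v\in H^2(\O)\cap H^1_0(\O)$ we have
\[
 (v-R_hv)(z)=(v-I_hv)(z)-(v-I_hv,\delta)+(v-R_hv,\delta).
\]
Galerkin orthogonality, applied to the last term, yields
\begin{equation}\label{eq:Representation}
 \big|(v-R_hv)(z)-(\nabla(v-v_h),\nabla e)\big|\le Ch^{2-d/2}|v|_{H^2(T_z)}
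 \qquad\forall\,v_h\in V_h.
\end{equation}

The next lemma is proved in Appendix~\ref{append:Green}. Its first estimate records the
contribution of each scale separately, and this is why it has no logarithm.

\begin{lemma}\label{lem:Green}
For all $v\in H^2(\O)\cap H^1_0(\O)$ we have
\begin{equation}\label{eq:Key}
 |(v-R_hv)(z)|\le Ch^2\Sigma(v),\qquad
 \Sigma(v)=\sum_{j\ge0}r_j^{-d/2}|v|_{H^2(B_{r_j})}.
\end{equation}
For $s\ge h$ and $\psi\in\{e,e_h,E\}$ we have
\begin{gather}
 \|\psi\|_\LT\le Ch^{2-d/2},\qquad
 \|\psi\|_{L^2(\O_s)}\le Ch^2s^{-d/2}\ln(2s/h),\label{eq:L2}\\
 \|\nabla e_h\|_{L^2(\O_s)}\le Chs^{-d/2}.\label{eq:H1}
\end{gather}
\end{lemma}

\begin{remark}
For $d=2$, \eqref{eq:L2} and an inverse estimate give $|e_h|\le C$. The bounds on
$\delta$ give $g(x)=-(2\pi)^{-1}\ln(|x-z|+h)+O(1)$. Hence
\begin{equation}\label{eq:Growth}
 G_h(x)=-\frac1{2\pi}\ln(|x-z|+h)+O(1)\qquad(x\in\O).
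\end{equation}
This is the growth property of \cite[Lemma~5.7]{BMV}, obtained essentially as in
\cite[Appendix~B]{BSung}.
\end{remark}

Fix a smooth function $\eta$ with compact support in the unit ball and with
$\eta(x)=1$ for $|x|\le\frac12$. For $h\le s\le s_0$ we define the matrix $M_h(z,s)$
through the error for truncated quadratic polynomials:
\begin{equation}\label{eq:Mh}
 M_h(z,s):H=h^{-2}(w_{s,H}-R_hw_{s,H})(z),\quad
 w_{s,H}(x)=\eta\Big(\frac{x-z}s\Big)q_H(x-z).
\end{equation}
For $s>s_0$ we set $M_h(z,s)=M_h(z,s_0)$.

\begin{lemma}\label{lem:Mh}
For $h\le s\le t\le2s$ we have
\begin{equation}\label{eq:Slow}
 |M_h(z,t)-M_h(z,s)|\le C\quad\text{and}\quad|M_h(z,s)|\le C\ln(2s/h).
\end{equation}
If $v\in H^2(\O)\cap H^1_0(\O)$ and $D^2v$ is H\"older continuous near $z$, then
\begin{equation}\label{eq:Smooth}
 (v-R_hv)(z)=h^2M_h(z,s_0):D^2v(z)+O_*(h^2).
\end{equation}
\end{lemma}

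\begin{proof}
We may assume $t\le s_0$. The function $w_{t,H}-w_{s,H}$ vanishes on $B_{s/2}$, and its
$H^2$ seminorm is at most $Cs^{d/2}|H|$. Hence $\Sigma(w_{t,H}-w_{s,H})\le C|H|$.
Likewise $\Sigma(w_{h,H})\le C|H|$, and \eqref{eq:Slow} follows from \eqref{eq:Key}.

For $H=D^2v(z)$ and some $\alpha>0$ we have
$|v-w_{s_0,H}|_{H^2(B_r)}=O_*(\min(1,r)^{d/2+\alpha})$. Therefore
$\Sigma(v-w_{s_0,H})=O_*(1)$, which gives \eqref{eq:Smooth}.
\end{proof}

\section{Error Expansions}\label{sec:Errors}
\subsection{Expansion on Quasi-Uniform Meshes}
For $f\in L^\infty(\O)$ and almost every $s\le s_0$ let
\[
 A_f(s)=\int_\Sp f(z+s\theta)D^2\G(\theta)\,d\theta.
\]

\begin{theorem}\label{thm:Quadrupole}
Let the meshes be quasi-uniform and $z\in K$. For $x\in\O_h$ write
\begin{equation}\label{eq:Quadrupole}
 G(x,z)-G_h(x,z)=h^2M_h(z,|x-z|):D_z^2G(x,z)+F_h(x).
\end{equation}
Then
\begin{equation}\label{eq:Remainder}
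 \|F_h\|_{L^2(\O_s)}\le Ch^2s^{-d/2}\qquad\forall\,s\ge h.
\end{equation}
Moreover, for $\|f\|_{L^\infty(\O)}\le1$,
\begin{align}
 (Sf-R_hSf)(z)&=h^2\int_h^{s_0}M_h(z,s):A_f(s)\,\frac{ds}s+O(h^2\ell),
 \label{eq:fFormula}\\
 \cE_h(z)&=h^2\int_h^{s_0}N(M_h(z,s))\,\frac{ds}s+O(h^2\ell).
 \label{eq:EFormula}
\end{align}
\end{theorem}

\begin{proof}
Let $h\le s\le\diam\O$ and $s'=\min(s,s_0)$, so that $s'$ is comparable to $s$. Take
$f$ with $\|f\|_\LT=1$ that vanishes outside the shell $\O_s\setminus\O_{2s}$. Put
$v=Sf$ and
\[
 H=D^2v(z)=\int_\O D_z^2G(x,z)f(x)\,dx.
\]
The entries of $D^2v$ are harmonic in $B_{s'}$ and bounded in $\LT$. Hence
\[
 |H|\le Cs^{-d/2},\qquad|D^2v(x)-H|\le Cs^{-d/2-1}|x-z|\quad(x\in B_{s'/2}).
\]
It follows that $|v-w_{s',H}|_{H^2(B_r)}\le C\min(1,r/s)^{d/2+1}$ for all $r>0$. The terms
of $\Sigma(v-w_{s',H})$ therefore decay geometrically on both sides of $r_j\approx s$,
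and $\Sigma(v-w_{s',H})\le Cs^{-d/2}$. By \eqref{eq:Duality}, \eqref{eq:Key} and
\eqref{eq:Mh},
\[
 \big|\big(E-h^2M_h(z,s):D_z^2G(\cdot,z),\,f\big)\big|\le Ch^2s^{-d/2}.
\]
The $L^2$ norm of $D_z^2G(\cdot,z)$ on the shell is at most $Cs^{-d/2}$, so
\eqref{eq:Slow} allows us to replace $M_h(z,s)$ by $M_h(z,|x-z|)$. Thus
$\|F_h\|_{L^2(\O_s\setminus\O_{2s})}\le Ch^2s^{-d/2}$. Summation over dyadic shells gives
\eqref{eq:Remainder}.

By the Cauchy--Schwarz inequality, $F_h$ has $L^1$ norm $O(h^2)$ on each of the $O(\ell)$
dyadic shells, and $\|E\|_{L^1(B_h)}\le Ch^2$ by \eqref{eq:L2}. Using \eqref{eq:Kernel}
and $|M_h|\le C\ell$, we conclude that $E$ differs from the function
\[
 x\mapsto h^2\,\mathbf 1_{\{h<|x-z|<s_0\}}\,M_h(z,|x-z|):D^2\G(x-z)
\]
by $O(h^2\ell)$ in $L^1(\O)$. Integration in polar coordinates gives
\eqref{eq:fFormula} and \eqref{eq:EFormula}.
\end{proof}

\begin{remark}\label{rem:OneLog}
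One logarithm is present on every quasi-uniform mesh: if $K$ has interior points, then
$\max_K\cE_h\ge ch^2\ell$. To see this, let $z$ be the barycenter of an element
$T\subset K$, and let $\nu=(ch,0,\dots,0)$ with $c\le1$ so small that $z\pm\nu\in T$. Since
$G_h(x,\cdot)$ is affine on $T$,
\[
 4\max_K\cE_h\ge\|G(\cdot,z+\nu)-2G(\cdot,z)+G(\cdot,z-\nu)\|_{L^1(\O)}.
\]
For $2h<|x-z|<s_0$ this second difference equals
$|\nu|^2[\p_1^2\G(x-z)+O(h|x-z|^{-d-1}+1)]$, and the claim follows by integration.
\end{remark}

\subsection{Expansion on Piecewise Periodic Meshes}
We now compute $M_h$ up to a bounded term.

\begin{theorem}\label{thm:Periodic}
Let the meshes be piecewise periodic. For $z\in K$, $h\le s\le s_0$ and $|H|\le1$ we have
\begin{equation}\label{eq:SingularIntegral}
 M_h(z,s):H=\int_{h<|x-z|<s}\cB_x\big(H,D^2\G(x-z)\big)\,dx+O(1).
\end{equation}
Equivalently, $M_h(z,s)=\int_h^s\cM(z,t)\,dt/t+O(1)$.
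\end{theorem}

\begin{proof}
Fix $\Lambda\ge4\kappa$ that exceeds four times the diameter of the period cell of each
$\cP_P$. For $s<16\Lambda h$ both sides of \eqref{eq:SingularIntegral} are bounded, so we
assume $s\ge16\Lambda h$. Write $w=w_{s,H}$. Let $L_m$ be the set of points of $\O$ within
distance $m\kappa h$ of $\bigcup_P\p P$. For each fixed $m$,
\begin{equation}\label{eq:Layer}
 |L_m\cap B_r|\le Chr^{d-1}\qquad(r>0).
\end{equation}

\emph{Step 1: An approximate error.}
Let $\chi^P_h(x)=h^2\chi_H^P((x-\tau_{P,h})/h)$. Define $v_h\in V_h$ by
$v_h(x)=w(x)-\chi^P_h(x)$ at the nodes $x\in P\cap B_{s/2}$ with
$\dist(x,\p P)\ge\kappa h$, and by $v_h(x)=w(x)$ at all other nodes. The function
$\zeta=w-v_h$ vanishes outside $B_{2s}$ and satisfies $|\nabla\zeta|\le Ch$. If an element
$T\subset B_{s/2}$ meets $P\setminus L_2$, then $w-\chi^P_h$ is affine on $T$ and agrees
with $v_h$ at its vertices. Hence
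\begin{equation}\label{eq:zeta}
 \zeta=\chi^P_h\quad\text{on every such $T$.}
\end{equation}
By \eqref{eq:Representation} and \eqref{eq:Mh},
\begin{equation}\label{eq:TwoTerms}
 h^2M_h(z,s):H=(\nabla\zeta,\nabla e_h)+(\nabla\zeta,\nabla(g-I_hg))+O(h^2).
\end{equation}

\emph{Step 2: The first term is $O(h^2)$.}
Let $\eta_s(x)=\eta(4(x-z)/s)$. We split $e_h=e'+e''$, where $e'=I_h(\eta_se_h)$ and
$e''=I_h((1-\eta_s)e_h)$. The elements on which $e''$ does not vanish lie in $\O_{s/16}$.
An inverse estimate, \eqref{eq:L2} and \eqref{eq:H1} give
\begin{equation}\label{eq:Outer}
 \|\nabla e''\|_\LT\le C\big(\|\nabla e_h\|_{L^2(\O_{s/16})}
 +s^{-1}\|e_h\|_{L^2(\O_{s/16})}\big)\le Chs^{-d/2}.
\end{equation}
Since $\|\nabla\zeta\|_\LT\le Chs^{d/2}$, we get $(\nabla\zeta,\nabla e'')=O(h^2)$.

The function $e'$ vanishes at the nodes outside $B_{s/4}$. At a node
$x\in B_{s/4}\setminus L_2$ we have $(\nabla\zeta,\nabla\phi_x)=0$ by
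\eqref{eq:Corrector} and \eqref{eq:zeta}. At every node we have
$|(\nabla\zeta,\nabla\phi_x)|\le Ch^d$. Therefore, by \eqref{eq:L2} and
\eqref{eq:Layer},
\begin{align*}
 |(\nabla\zeta,\nabla e')|\le C\int_{L_3}|e_h|\,dx
 &\le C\sum_{j\ge0}(hr_j^{d-1})^{1/2}\,h^2r_j^{-d/2}(1+j)\\
 &\le Ch^2\sum_{j\ge0}2^{-j/2}(1+j)\le Ch^2.
\end{align*}

\emph{Step 3: The second term.}
By \eqref{eq:gH2}, the regions $B_{\Lambda h}$ and $\O_{s/4}$ contribute $O(h^2)$. On
$A=B_{s/4}\setminus B_{\Lambda h}$ the integrand is bounded by $Ch^2|x-z|^{-d}$ because of
\eqref{eq:gPointwise}.

For each $P$, tile $\R^d$ by period cells of $\tau_{P,h}+h\cP_P$, and keep the cells $Y$
that are contained in $A\cap(P\setminus L_2)$. The part of $A$ that is not covered lies
within distance $Ch$ of $\p A\cup\bigcup_P\p P$. By \eqref{eq:Layer}, the integral of
$|x-z|^{-d}$ over this part is bounded. Hence it also contributes $O(h^2)$.

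For a retained cell $Y$ choose $x_Y\in Y$, and put $H'=D^2\G(x_Y-z)$ and
$\epsilon_Y=h|x_Y-z|^{-d-1}+1$. On the elements that meet $Y$ we have
$|D^2g-H'|\le C\epsilon_Y$ by \eqref{eq:gPointwise}, and so
\[
 \nabla(g-I_hg)=\nabla(q_{H'}-I_hq_{H'})+O(h\epsilon_Y)\quad\text{on $Y$.}
\]
Together with \eqref{eq:B} and \eqref{eq:zeta}, this gives
\begin{align*}
 \int_Y\nabla\zeta\cdot\nabla(g-I_hg)\,dx
 &=h^2|Y|\big[\cB_P(H,H')+O(\epsilon_Y)\big]\\
 &=h^2\int_Y\cB_x(H,D^2\G(x-z))\,dx+O(h^2|Y|\epsilon_Y).
\end{align*}
We sum over $Y$ and use $\sum_Y|Y|\epsilon_Y\le C$. Enlarging the domain of
integration from $\bigcup Y$ to $\{h<|x-z|<s\}$ changes the integral of
$\cB_x(H,D^2\G(x-z))$ by $O(1)$. In view of \eqref{eq:TwoTerms}, this proves
\eqref{eq:SingularIntegral}.
\end{proof}

\begin{corollary}\label{cor:Asymptotics}
Let the meshes be piecewise periodic and $z\in K$.
\begin{enumerate}
\item[(i)] We have $\cE_h(z)=\frac12N(M(z))\,h^2\ell^2+O_*(h^2\ell)$.
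\item[(ii)] If $f\in L^\infty(\O)$ and $A_f(s)$ equals a constant matrix $A_f$ for small
$s$ $($for example, if $f$ is piecewise constant on $\cT_0)$, then
\[
 (Sf-R_hSf)(z)=\tfrac12(M(z):A_f)\,h^2\ell^2+O_*(h^2\ell).
\]
\item[(iii)] If $D\subset\O$ is open and nonempty and $z\notin\bar D$, then
\[
 \|G(\cdot,z)-G_h(\cdot,z)-h^2\ell\,M(z):D_z^2G(\cdot,z)\|_{L^2(D)}=O_*(h^2).
\]
If $M(z)^\circ\ne0$, the leading term does not vanish identically on $D$.
\item[(iv)] Let $N_*=\max_{x\in\O}N(M(x))$, and suppose that $K$ has interior points and
contains a maximizer. Then
\[
 \max_K\cE_h=\tfrac12N_*h^2\ell^2+O(h^2\ell).
\]
The exact order of $\max_K\cE_h$ is $h^2\ell^2$ if $N_*>0$, and $h^2\ell$ if $N_*=0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $\cM(z,t)$ is bounded and equals $M(z)$ for small $t$,
Theorem~\ref{thm:Periodic} gives
\begin{equation}\label{eq:MLog}
 M_h(z,s)=M(z)\ln(s/h)+O_*(1)\qquad(h\le s\le s_0).
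\end{equation}
We insert this into Theorem~\ref{thm:Quadrupole} and use
$\int_h^{s_0}\ln(s/h)\,ds/s=\frac12\ell^2+O(\ell)$. This gives the expansions in
(i)--(iii). The function $M(z):D_z^2G(\cdot,z)$ is harmonic on the connected set
$\O\setminus\{z\}$, and it is unbounded if $M(z)^\circ\neq0$. In that case it cannot vanish
on an open set.

For (iv), Theorem~\ref{thm:Periodic} and Lemma~\ref{lem:Cones} give
$N(M_h(z,s))\le N_*\ln(s/h)+C$ uniformly on $K$. The upper bound follows from
\eqref{eq:EFormula}. The lower bounds follow from (i) and Remark~\ref{rem:OneLog}.
\end{proof}

It remains to show that $M(z)^\circ$ can be nonzero.

\subsection{Uniform Refinements in Two Dimensions}
Let $z$ be an interior vertex of $\cT_0$, and let
$\omega_i=\frac12(\cot\alpha_i+\cot\alpha_i')$ in the notation of \eqref{eq:Main}. With
the other vertices held fixed, we call a position of $z$ \emph{admissible} if all
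triangles at $z$ remain nondegenerate and keep their orientation. The admissible
positions form a bounded open convex polygon.

\begin{theorem}\label{thm:2D}
Let $d=2$, let $\cT_h$ be the uniform refinements of $\cT_0$, and let $z$ be an interior
vertex of $\cT_0$. Then
\begin{equation}\label{eq:M2D}
 M(z)^\circ=-\frac1{4\pi}\Big(\sum_{i=1}^k\omega_iv_iv_i^T\Big)^{\!\circ}
 \quad\text{and}\quad N(M(z))=\frac{|Z|}{2\pi^2}.
\end{equation}
In particular \eqref{eq:Main} holds. Moreover $Z\ne0$ for almost every admissible
position of $z$.
\end{theorem}

\begin{proof}
Let $\operatorname{tr}H=0$. Fix $s\le s_0$ such that $B_s$ lies in the union of the coarse
triangles at $z$, and write $w=w_{s,H}$. For the nodes $x\in B_{s/4}$ let
\[
 t_x=(\nabla(I_hw-w),\nabla\phi_x)=(\nabla I_hq_H(\cdot-x),\nabla\phi_x).
\]
The second equality holds because $w$ is harmonic on the support of $\phi_x$ and affine
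functions do not contribute.

If $x$ is interior to a coarse triangle, then $t_x=0$ by \eqref{eq:Corrector} and
\eqref{eq:NoCorrector}. Next let $x\ne z$ lie on a coarse edge. The three triangles at $x$
on one side of the edge, together with their reflections through $x$, form a full patch of
the periodic mesh of that side. Since $q_H(\cdot-x)$ is even about $x$, these three
triangles contribute half of the value for the full patch, which is zero. So again
$t_x=0$. At $x=z$ the off-diagonal entries of the stiffness matrix are $-\omega_i$, and
hence $t_z=-h^2\sum_i\omega_iq_H(v_i)$.

With $\eta_s$ and $e''$ as in the proof of Theorem~\ref{thm:Periodic}, put
$\psi=(1-\eta_s)g$. Then $G_h=I_h(\eta_sG_h)+I_h\psi-e''$, and $\psi$ is bounded in
$H^2(\O)$ as $h\to0$. Since $z$ is a node,
\begin{align*}
 h^2M_h(z,s):H&=(\nabla(I_hw-w),\nabla G_h)\\
 &=t_zG_h(z)+(\nabla(I_hw-w),\nabla(I_h\psi-\psi-e''))-(I_hw-w,\Delta\psi).
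\end{align*}
The last two terms are $O_*(h^2)$ by \eqref{eq:Outer} and interpolation estimates. We
divide by $h^2\ell$ and let $h\to0$. By \eqref{eq:Growth} and \eqref{eq:MLog},
\begin{equation}\label{eq:Charge}
 M(z):H=-\frac1{2\pi}\sum_{i=1}^k\omega_iq_H(v_i),
\end{equation}
which is the first formula in \eqref{eq:M2D}. In complex notation
$\theta\cdot(vv^T)^\circ\theta=\frac12\operatorname{Re}(v^2\bar\theta^2)$, so
\eqref{eq:N} gives
\[
 N(M(z))=\frac1{8\pi^2}\int_\Sp|\operatorname{Re}(Z\bar\theta^2)|\,d\theta
 =\frac{|Z|}{2\pi^2}.
\]
Now \eqref{eq:Main} follows from Corollary~\ref{cor:Asymptotics}(i).

On the admissible polygon, $Z$ is a rational function of the coordinates of $z$. It
suffices to show that it is not identically zero. Choose Cartesian coordinates
$(\xi_1,\xi_2)$ such that the polygon lies in $\{\xi_2>0\}$ and has a side on
$\{\xi_2=0\}$. Let $q=\xi_1^2-\xi_2^2$ and $z=(\sigma,\epsilon)$. If $I_0$ and $\phi_z^0$
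are the interpolation operator and the basis function on $\cT_0$, then
$-\operatorname{Re}Z=(\nabla I_0q,\nabla\phi_z^0)$.

A triangle at $z$ whose opposite edge is $[\lambda,\lambda']\times\{0\}$ contributes
\[
 \frac{\lambda'-\lambda}{2\epsilon}\big[(\sigma-\lambda)(\sigma-\lambda')-\epsilon^2\big]
\]
to this integral, and there is at least one such triangle. If $(\sigma,0)$ is in the
relative interior of the side, the contributions of the other triangles stay bounded as
$\epsilon\to0$. The sum of the polynomials
$(\lambda'-\lambda)(\sigma-\lambda)(\sigma-\lambda')$ has a positive leading coefficient,
so it is nonzero for some such $\sigma$. Hence $Z$ is unbounded.
\end{proof}

\begin{example}\label{ex:Rectangle}
Let $\O=(-1,1)\times(-t,t)$ be cut by its diagonals, and let $z=0$. Then
$v_i=(\pm1,\pm t)$ and $\omega_i=\frac12(t+t^{-1})$, so that
\[
 Z=\frac{2(1-t^4)}t,\qquad M(0)^\circ=\frac{t^4-1}{4\pi t}\operatorname{diag}(1,-1).
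\]
For the characteristic function $f$ of the left and right triangles, \eqref{eq:Hessian}
gives
\[
 A_f=\frac{2t}{\pi(1+t^2)}\operatorname{diag}(1,-1).
\]
Thus $M(0):A_f=(t^2-1)/\pi^2$, and Corollary~\ref{cor:Asymptotics}(ii) yields
\eqref{eq:Rectangle}.
\end{example}

\begin{remark}
Angle conditions do not remove the second logarithm. Divide a regular hexagon into six
equilateral triangles and move the center slightly. For almost every such displacement
$Z\neq0$, although all refined meshes are acute.

On the other hand, $Z=0$ if $\cT_0$ is a tensor product grid whose rectangles are each cut
by one diagonal. The diagonals then have weight zero, and the horizontal and vertical
contributions cancel. So the squared logarithm does not occur on the refinements of such
grids.
\end{remark}

\subsection{Uniform Refinements in Three Dimensions}
Let $\Upsilon$ be a coarse edge whose relative interior lies in $\O$. Orthogonal
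projection along $\Upsilon$ maps the tetrahedra that contain $\Upsilon$ onto a fan of
triangles around a point. Let $Z$ be the number that \eqref{eq:Main} assigns to this fan.

\begin{theorem}\label{thm:3D}
Let $d=3$ and let $\cT_h$ be the uniform refinements of $\cT_0$, for a numbering in which
the endpoints of $\Upsilon$ are consecutive. For every $z$ in the relative interior of
$\Upsilon$,
\[
 \lim_{h\to0}\frac{\cE_h(z)}{h^2|\ln h|^2}=\frac12N(M(z))\ge\frac{|Z|}{4\pi^2}.
\]
\end{theorem}

\begin{proof}
Let $\Upsilon$ be parallel to the third coordinate axis. We call a matrix planar if its
third row and column vanish, and we identify it with a $2\times2$ matrix. Write
$\theta=(\theta'\sin\vartheta,\cos\vartheta)$ with $\theta'$ on the unit circle. By
\eqref{eq:Hessian},
\begin{equation}\label{eq:Descent}
 \int_0^\pi D^2\G(\theta)\sin\vartheta\,d\vartheta
 =\frac{2\theta'\theta'^T-I_2}{2\pi},
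\end{equation}
where $I_2$ is the planar identity. This is the Hessian of the two-dimensional fundamental
solution at $\theta'$.

Let $P\supset\Upsilon$ be a coarse tetrahedron and $P'$ its projection. In the notation of
Section~\ref{subsec:Uniform} we have $\Upsilon=[p_{m-1},p_m]$ for some $m$. The planes of
$\cP_P$ whose equations do not involve $\xi_m$ are parallel to $\Upsilon$ and project onto
the lines of $\cP_{P'}$, and vertices project onto vertices. For planar $H$, the function
$I_Pq_H$ is therefore the extension of $I_{P'}q_H$ that is constant in the direction of
$\Upsilon$. By \eqref{eq:NoCorrector}, $\cB_P=\cB_{P'}$ on pairs of planar matrices.

Together with \eqref{eq:cM} and \eqref{eq:Descent}, this shows that $M(z):H=M':H$ for planar
$H$, where $M'$ is the matrix that \eqref{eq:cM} assigns to the center of the fan. The fan
can be completed to a triangulation of a convex polygon, so $N(M')=|Z|/(2\pi^2)$ by
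Theorem~\ref{thm:2D}. Moving the integration over $\vartheta$ inside the absolute value in
\eqref{eq:N} and using \eqref{eq:Descent} again, we get $N(M(z))\ge N(M')$.
Corollary~\ref{cor:Asymptotics}(i) completes the proof.
\end{proof}

\begin{example}\label{ex:Octahedron}
Cut the convex octahedron with vertices $(0,0,\pm1)$ and $(\pm1,\pm t,0)$ into four
tetrahedra around the vertical axis, and number $(0,0,\pm1)$ first. The projected fan is
that of Example~\ref{ex:Rectangle}. For $t\ne1$, both \eqref{eq:FR} and \eqref{eq:Local}
are therefore sharp at every interior point of the axis.
\end{example}

\subsection{Error Expansion for the Point Tracking Problem}
In this subsection the constants may depend on the data of \eqref{eq:OCP}, including
$\beta$. Let $X=\LT$ if $d=2$ and $X=L^1(\O)$ if $d=3$. Define $\lambda_h\in\R^J$ by
$\lambda_{h,j}=\bar y(x_j)-\bar y_h(x_j)$, and let
\[
 \cI=\{x\in\O:a<-\bar p(x)/\beta<b\}
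\]
be the inactive set. It is open and stays away from the points $x_j$ with $j\in\cJ$.

On piecewise periodic meshes we define $(\lambda,\dot u)\in\R^J\times\LT$ by
\begin{align}
 \dot u&=-\frac{\mathbf 1_\cI}\beta\Big(\sum_{j=1}^J\lambda_jG_j+Q\Big),\qquad
 Q=\sum_{j\in\cJ}\rho_jM(x_j):D_z^2G(\cdot,x_j),\label{eq:Limit1}\\
 \lambda_j&=(\dot u,G_j)+M(x_j):D^2\bar y(x_j)\qquad(1\le j\le J).\label{eq:Limit2}
\end{align}
Eliminating $\dot u$ leaves a linear system for $\lambda$ whose matrix is the identity plus
a Gram matrix. Hence the solution exists and is unique.

\begin{theorem}\label{thm:Tracking}
\textup{(i)} On quasi-uniform meshes,
\begin{equation}\label{eq:TrackingBound}
 |\lambda_h|+\|\bar u-\bar u_h\|_X
 \le Ch^2\Big(1+\max_j|M_h(x_j,s_0)|\Big)\le Ch^2|\ln h|.
\end{equation}

\textup{(ii)} If the meshes are piecewise periodic and $\cJ\neq\emptyset$, then
\[
 \frac{\lambda_h}{h^2|\ln h|}\to\lambda\quad\text{and}\quad
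 \frac{\bar u-\bar u_h}{h^2|\ln h|}\to\dot u\ \text{ in $X$}\qquad\text{as $h\to0$.}
\]
If in addition $\cI\ne\emptyset$ and $M(x_j)^\circ\neq0$ for some $j\in\cJ$, then
$\dot u\neq0$.
\end{theorem}

\begin{proof}
Let $E_j=G_j-G_{j,h}$, $\tilde p_h=\sum_{j\in\cJ}\rho_jG_{j,h}$ and
$\tilde u_h=\Phi(\tilde p_h)$. Then $\tilde p_h-\bar p_h=\sum_j\lambda_{h,j}G_{j,h}$. By
\eqref{eq:L2}, $G_{j,h}\to G_j$ in $\LT$. Write $\mu_h=h^2(1+\max_j|M_h(x_j,s_0)|)$.

\emph{Step 1: Near the singularities.}
Let $U$ be a union of fixed balls around the points $x_j$, $j\in\cJ$, so small that
\[
 |\bar p|\ge2\beta\max(|a|,|b|)\quad\text{and}\quad
 1+\sum_{j=1}^JG_j\le C|\bar p|\qquad\text{on $U$.}
\]
On $U$, $\tilde u_h$ can differ from $\bar u$ only where
$|\bar p-\tilde p_h|>|\bar p|/2$. Hence
$|\bar u-\tilde u_h|\le C(|\bar p-\tilde p_h|/|\bar p|)^m$ there for $m=1,2$. On $U$ we also
have $1+|G_{i,h}|\le C|\bar p|+|E_i|$ and $|\bar p(x)|^{-1}\le C|x-x_j|^{d-2}$ for all $i$
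and $j$. Applying \eqref{eq:L2} on dyadic shells, we find
\begin{equation}\label{eq:Near}
 \int_U|\bar u-\tilde u_h|(1+|G_{i,h}|)\,dx
 \le C\sum_{j=1}^J\int_\O E_j^2\,|x-x_j|^{d-2}dx\le Ch^2.
\end{equation}
If $d=2$, then by \eqref{eq:Growth} we may also choose the balls so small that
$\tilde u_h=\bar u$ on $U$ for small $h$.

\emph{Step 2: Proof of \textup{(i)}.}
Theorem~\ref{thm:Quadrupole} and Lemma~\ref{lem:Mh} give
\[
 \|\bar p-\tilde p_h\|_{L^2(\O\setminus U)}+\max_i|(\bar y-R_h\bar y)(x_i)|\le C\mu_h.
\]
We have the identity
\begin{equation}\label{eq:lambda}
 \lambda_{h,i}=(\bar y-R_h\bar y)(x_i)+(\bar u-\tilde u_h,G_{i,h})
 +(\tilde u_h-\bar u_h,G_{i,h}).
\end{equation}
The first two terms on the right are $O(\mu_h)$ by the preceding estimate, the Lipschitz
continuity of $\Phi$ and \eqref{eq:Near}. Multiply \eqref{eq:lambda} by $\lambda_{h,i}$ and
sum over $i$. The third term becomes $(\tilde u_h-\bar u_h,\tilde p_h-\bar p_h)$, which is
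nonpositive because $\Phi$ is nonincreasing. Hence $|\lambda_h|\le C\mu_h$, and then
$\|\tilde u_h-\bar u_h\|_\LT\le C\mu_h$. With Step~1 and \eqref{eq:Slow}, this proves
\eqref{eq:TrackingBound}.

\emph{Step 3: Proof of \textup{(ii)}.}
Put $\epsilon_h=h^2\ell$. By (i), every sequence $h\to0$ has a subsequence along which
$\lambda_h/\epsilon_h$ converges to some $\lambda'$. By
Corollary~\ref{cor:Asymptotics}(iii),
\[
 (\bar p-\bar p_h)/\epsilon_h\to\dot p:=\sum_j\lambda_j'G_j+Q
 \quad\text{in $L^2(\O\setminus U)$.}
\]
The function $\bar p$ is analytic and nonconstant away from its poles, so its level sets
have measure zero. Thus the Lipschitz function $\Phi$ is differentiable at $\bar p(x)$ for
almost every $x$. Dominated convergence gives
$(\bar u-\bar u_h)/\epsilon_h\to-\beta^{-1}\mathbf 1_\cI\dot p$ in $L^2(\O\setminus U)$.

On $U$, the function $|\tilde u_h-\bar u_h|/\epsilon_h$ is bounded by
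$|\tilde p_h-\bar p_h|/(\beta\epsilon_h)$, which converges in $\LT$. It vanishes unless
$|\bar p-\tilde p_h|$ or $|\bar p-\bar p_h|$ exceeds $|\bar p|/2$, and the measure of that set
tends to zero. Hence it tends to zero in $L^2(U)$.

By Step~1 and $U\cap\cI=\emptyset$, we conclude that
$(\bar u-\bar u_h)/\epsilon_h\to-\beta^{-1}\mathbf 1_\cI\dot p$ in $X$. We now divide
\eqref{eq:lambda} by $\epsilon_h$ and pass to the limit, using \eqref{eq:Smooth},
\eqref{eq:MLog} and \eqref{eq:Near}. This shows that the limits solve
\eqref{eq:Limit1}--\eqref{eq:Limit2}. By uniqueness the whole family converges.

Finally, suppose that $\dot u=0$ and $\cI\ne\emptyset$. Then the harmonic function $\dot p$
vanishes on an open set, and hence on $\O\setminus\{x_1,\dots,x_J\}$. Near $x_j$ it equals
$\rho_jM(x_j):D^2\G(x-x_j)+o(|x-x_j|^{-d})$. Therefore $M(x_j)^\circ=0$ for every $j\in\cJ$.
\end{proof}

\begin{remark}
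In Example~\ref{ex:Rectangle} or Example~\ref{ex:Octahedron} with $t\neq1$, take $J=1$,
$x_1=0$, $d_1\ne0$ and $a<0<b$. Then $\rho_1\neq0$, since otherwise $\bar u=0$ and $d_1=0$.
Also $\cI$ contains all points of $\O$ near $\p\O$. Hence $\|\bar u-\bar u_h\|_X$ has the
exact order $h^2|\ln h|$ for every $\beta>0$.

In the other direction, suppose that the meshes are piecewise periodic and that the
tracking points avoid the coarse vertices $(d=2)$ or the coarse edges $(d=3)$. Then
Remark~\ref{rem:Vanishing}, \eqref{eq:MLog} and \eqref{eq:TrackingBound} give the error
$O(h^2)$.
\end{remark}

\section{Concluding Remarks}\label{sec:Conclusion}
On a quasi-uniform mesh, the matrices $M_h(z,s)$ account for three logarithms at an interior
point. The whole matrix gives the logarithm for smooth solutions in \eqref{eq:Smooth}. Its
trace-free part gives the logarithm in \eqref{eq:Local} and the second logarithm in
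\eqref{eq:FR}.

Although $Z$ is computed from the stencil at one node, the effect cannot be removed by
repairing that node. By \eqref{eq:cM}, $M(z)$ depends only on the periodic patterns and on
the cones that they fill. Moving nodes or flipping edges within distance $O(h)$ of the
coarse faces leaves the constant in \eqref{eq:Main} unchanged, as long as the meshes remain
quasi-uniform.

Our results concern the Laplacian, linear elements and points at a fixed distance from the
boundary. In three dimensions we have shown that $M(z)^\circ\neq0$ only for the edges in
Theorem~\ref{thm:3D} with $Z\ne0$, although \eqref{eq:cM} applies at every interior point.
The three-dimensional control error has been expanded in $L^1(\O)$, not in $\LT$.

\appendix
\section{Estimates for the Regularized Green's Function}\label{append:Green}
\begin{proof}[Proof of Lemma~\ref{lem:Green}]
By \eqref{eq:gH2} and the standard error estimates, we have for $s\ge h$
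\begin{gather}
 \|e\|_\LT+\|e_h\|_\LT+h\|\nabla e\|_\LT\le Ch^{2-d/2},\label{eq:Global}\\
 \|g-I_hg\|_{L^2(\O_s)}+h\|\nabla(g-I_hg)\|_{L^2(\O_s)}\le Ch^2s^{-d/2}.
 \label{eq:Interpolation}
\end{gather}
The number
\[
 \Theta=1+\sup_{s\ge h}h^{-1}s^{d/2}\|\nabla e\|_{L^2(\O_s)}
\]
is finite because $\O$ is bounded. We will show that $\Theta\le C$.

Split $\O$ into $B_{r_0}$ and the shells $B_{r_{j+1}}\setminus B_{r_j}$. The elements that meet
$B_{r_{j+1}}$ lie within distance $r_{j+2}$ of $z$. Hence
\begin{equation}\label{eq:Dyadic}
 |(\nabla(v-I_hv),\nabla e)|\le C\Theta h^2\Sigma(v)
 \qquad\forall\,v\in H^2(\O)\cap H^1_0(\O).
\end{equation}
Let $v=Sf$. In all cases $\Sigma(v)\le Ch^{-d/2}\|f\|_\LT$. If $f$ vanishes on $B_s$, where
$h\le s\le\diam\O$, then $D^2v$ is harmonic there, and so
$|v|_{H^2(B_r)}\le C\min(1,r/s)^{d/2}\|f\|_\LT$. This gives
\begin{equation}\label{eq:SigmaFar}
 \Sigma(v)\le Cs^{-d/2}\ln(2s/h)\|f\|_\LT.
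\end{equation}
Since $(e,f)=(\nabla(v-I_hv),\nabla e)$, we obtain
\begin{equation}\label{eq:eL2}
 \|e\|_{L^2(\O_s)}\le C\Theta h^2s^{-d/2}\ln(2s/h).
\end{equation}

Next we derive a local energy estimate of the kind introduced in \cite{NS}. Let
$s\ge2\kappa h$. Choose a Lipschitz function $\varphi$ with $0\le\varphi\le1$,
$\varphi=0$ on $B_{3s/2}$, $\varphi=1$ on $\O_{2s}$ and $|\nabla\varphi|\le2/s$. Put
$\varphi_T=\max_T\varphi$. The elements with $\varphi_T>0$ do not meet $B_s$. On $T$ we have
$|\varphi^2-\varphi_T^2|\le C\varphi_Th/s$, so an inverse estimate gives
\[
 \|\nabla I_h(\varphi^2e_h)-\varphi_T^2\nabla e_h\|_{L^2(T)}
 \le C\varphi_Ts^{-1}\|e_h\|_{L^2(T)}.
\]
Using $e=(g-I_hg)+e_h$ and $(\nabla e,\nabla I_h(\varphi^2e_h))=0$, we find
\[
 \sum_T\varphi_T^2\|\nabla e\|_{L^2(T)}^2
 \le C\sum_T\varphi_T\|\nabla e\|_{L^2(T)}
 \big(\|\nabla(g-I_hg)\|_{L^2(T)}+s^{-1}\|e_h\|_{L^2(T)}\big).
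\]
The Cauchy--Schwarz inequality, \eqref{eq:Interpolation} and \eqref{eq:eL2} now yield
\[
 h^{-1}(2s)^{d/2}\|\nabla e\|_{L^2(\O_{2s})}\le C+C\Theta\,\frac hs\ln\frac{2s}h.
\]
Choose $\Lambda\ge2\kappa$, independent of $h$, such that the last term is at most $\Theta/2$
for $s\ge\Lambda h$. Radii below $2\Lambda h$ are covered by \eqref{eq:Global}. Hence
$\Theta\le C\Lambda^{d/2}+\Theta/2$, and so $\Theta\le C$.

The estimate \eqref{eq:Key} follows from \eqref{eq:Representation} and \eqref{eq:Dyadic}. The
bounds for $e$ and $e_h$ follow from \eqref{eq:Global}, \eqref{eq:Interpolation},
\eqref{eq:eL2} and $\Theta\le C$. The bounds for $E$ follow from \eqref{eq:Duality},
\eqref{eq:Key} and the two estimates for $\Sigma(Sf)$ above.
\end{proof}

\section{A Uniform Bound for the Singular Integral}\label{append:Cones}
The idea is that, seen from any point, the coarse mesh looks like a cone at all but a
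bounded number of dyadic scales.

\begin{lemma}\label{lem:Cones}
Let $N_*=\max_{x\in\O}N(M(x))$. For $z\in K$ and $h\le s\le s_0$ we have
\[
 \int_h^sN(\cM(z,t))\,\frac{dt}t\le N_*\ln(s/h)+C.
\]
\end{lemma}

\begin{proof}
For $0\le j\le d$ let $\Xi_j$ be the union of the closed $j$-dimensional faces of $\cT_0$. We
set $\Xi_{-1}=\emptyset$ and use the convention $\dist(\cdot,\Xi_{-1})=\diam\O$. There is a
constant $c_0\in(0,1]$ with the following property. If $z'\in\Xi_j\setminus\Xi_{j-1}$, then
within distance $c_0\dist(z',\Xi_{j-1})$ of $z'$ every coarse simplex agrees with a (possibly
empty) cone with apex $z'$. This holds because the barycentric coordinates of $z'$ in its
face are bounded below by a multiple of $\dist(z',\Xi_{j-1})$.

Let $\sigma_j=\dist(z,\Xi_j)$, so that $\sigma_{-1}\ge\sigma_0\ge\dots\ge\sigma_d=0$. For
$j\ge0$ let $z_j\in\Xi_j$ be a nearest point to $z$. Suppose that $t\le s_0$ and
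\begin{equation}\label{eq:GoodScale}
 2\sigma_j<t<c_0\sigma_{j-1}/4.
\end{equation}
Then $z_j\in\O$ and $\dist(z_j,\Xi_{j-1})\ge\sigma_{j-1}/2$, so the coarse mesh is conical
within distance $2t$ of $z_j$. The points $z+t\theta$ and $z_j+t\theta$ lie in the same coarse
simplex unless $\theta$ is within $\sigma_j/t$ of one of a bounded number of hyperplanes
through the origin. Hence
\[
 |\cM(z,t)-M(z_j)|\le C\sigma_j/t\quad\text{and}\quad N(\cM(z,t))\le N_*+C\sigma_j/t.
\]
The integral of $\sigma_j/t$ with respect to $dt/t$ over $t>2\sigma_j$ is at most $1/2$.

Every $t\in(0,s_0]$ that satisfies \eqref{eq:GoodScale} for no $j$ lies in one of the
intervals $[c_0\sigma_j/4,2\sigma_j]$ with $\sigma_j>0$. There are at most $d+1$ of them, and
each has measure $\ln(8/c_0)$ with respect to $dt/t$. Since $\cM$ is bounded, the lemma
follows.
\end{proof}

\end{document}
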